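# Sharp Limits of Revenue-Oracle Assortment Optimization under Regular Choice Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-agnostic methods for assortment optimization see customer behavior only through an oracle that reports the expected revenue of an offer set. Neural Assortment Optimization (NAO), due to Yang et al., is such a method. Its running-time bound is exponential, and under a capacity constraint it evaluates feasible assortments only. We determine the best worst-case guarantee that any method of this kind can give with subexponentially many evaluations. Consider $n$ products, a regular choice model, and capacity $K=\lfloor\kappa n\rfloor$, with $\kappa\in(0,1]$ fixed and $n\to\infty$. For revenues in a fixed range $[1/\rho,1]$, the optimal approximation factor is $1/\kappa+\max\{0,\ln(\kappa\rho)\}$. For revenues in $(0,1]$, the optimal additive gap is $1-\kappa$ if $\kappa\le 1/2$ and $\kappa e^{1/\kappa-2}$ otherwise. Each threshold is attained in expectation by a sampling rule that never calls the oracle, and improving either by a constant takes $e^{\Omega(n)}$ feasible queries. Evaluating assortments that exceed the capacity does help. For fixed $\rho$ and $\kappa\to0$, it raises the attainable fraction of optimal revenue from $\kappa$ to $(1+o(1))\,\kappa\ln(1/\kappa)$, and this is also tight.

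## 1 Introduction

In assortment optimization, a seller chooses which products to display, and a choice model determines what customers buy. Choice models vary between applications and are refitted often. It is therefore attractive to have one optimizer that treats the model as a black box and asks only for the expected revenue of candidate assortments.

Yang et al. [14] develop this idea into NAO, which runs a noisy particle search on the Lovász extension of the revenue function. They state that $O(\exp(n/\epsilon)\log(1/\epsilon))$ iterations suffice for an additive optimality gap of $\epsilon$. For a capacity $K$, they introduce a rolling-window extension, designed so that every evaluated set has at most $K$ products. This raises two questions. For which gaps can the exponential bound be improved? And is anything lost by evaluating feasible sets only?

For an arbitrary choice model these questions are uninteresting, since a single good assortment can be hidden anywhere. We therefore assume *regularity*: enlarging the offer set never makes an existing option more likely to be chosen. All random utility models have this property.

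Our main result answers the first question exactly for methods that query feasible sets. For a capacity rate $\kappa\in(0,1]$ and a revenue ratio $\rho\ge1$, define

$$
\Gamma(\kappa,\rho):=\frac1\kappa+\max\{0,\ln(\kappa\rho)\},
\qquad
\Delta(\kappa):=\begin{cases}1-\kappa,&\kappa\le 1/2,\\ \kappa\, e^{1/\kappa-2},&\kappa\ge 1/2.\end{cases}
$$

For fixed $\kappa,\rho$ and large $n$, one can approach the approximation factor $\Gamma$, or the additive gap $\Delta$ when revenues are at most one, *without any queries*. Doing better by a constant on all regular models takes exponentially many. Thus, in the worst case, a subexponential search over feasible assortments adds nothing to a well-designed random guess. The formula also shows that revenue dispersion costs nothing until $\rho$ exceeds $1/\kappa$.

The answer to the second question is yes. We give a method that uses $O(n^2)$ queries of unrestricted size and gains a factor of about $\ln(1/\kappa)$ when $\rho$ is fixed and $\kappa$ is small. A matching lower bound identifies the leading constant. For fixed $\rho$, polynomially many queries, and the worst capacity, the optimal fraction of revenue is $\Theta(\sqrt{\ln n/n})$ with feasible queries and $\Theta(\ln n/\sqrt{n\ln\ln n})$ with unrestricted ones.

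These thresholds concern the whole class of regular models, and smaller classes can be easier. For example, under a random utility model with equal revenues, the objective is monotone submodular [3], so greedy selection earns a $1-1/e$ fraction of the optimum [12].

### Literature Review

**Guarantees for general choice models.** Berbeglia and Joret [3] show that revenue-ordered assortments achieve the factor $1+\ln\rho$ in the unconstrained regular case, and that their analysis of this heuristic is tight. Aouad et al. [2] prove NP-hardness of a factor of order $\log^{1-\epsilon}\rho$ for ranking models. At $\kappa=1$, our lower bound shows that $1+\ln\rho$ is optimal among all subexponential revenue-query algorithms. Gallego and Berbeglia [9] give instance-dependent guarantees for constrained regular models. Optimization through a revenue subroutine appears already in Farias et al. [6].

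**Value-oracle lower bounds.** We use the established technique of hiding a random set behind a symmetric function. It gives polynomial inapproximability for subadditive and fractionally subadditive objectives [5, 11], and Udwani [13] proves a tight oracle bound for submodular-order functions. Our construction for equal revenues and feasible queries is a function of this familiar type. The additional work lies in preserving regularity across price levels and on oversized sets, and in finding algorithms that meet the resulting bounds. For submodular objectives, Filmus et al. [8] study fixed capacity rates, and Feige and Tennenholtz [7] study restrictions on query size.

**Decisions without data.** At $\kappa=1$, our rule for the additive gap uses the log-uniform price distribution with which Bergemann and Schlag [4] obtain regret $1/e$ in monopoly pricing. Our hard instances use the associated equal-revenue demand curve. Ahmadnejadsaein et al. [1] characterize the minimax regret of deterministic assortment decisions under the multinomial logit model with few or no experiments.

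## 2 Assortment Optimization with a Revenue Oracle

There are $n$ products with known revenues $r_j\in(0,1]$. When $S\subseteq[n]$ is offered, option $j\in S\cup\{0\}$ is chosen with probability $\mathbb P(j\mid S)$, where $0$ denotes no purchase. Write

$$
D(S):=\sum_{j\in S}\mathbb P(j\mid S),\qquad r(S):=\sum_{j\in S}r_j\,\mathbb P(j\mid S),\qquad r^\star:=\max_{|S|\le K}r(S).
$$

A set is *feasible* if it has at most $K$ elements.

**Definition 1 (Regularity).** *A choice model is regular if $\mathbb P(j\mid S)\ge\mathbb P(j\mid T)$ whenever $S\subseteq T$ and $j\in S\cup\{0\}$.*

The condition for $j=0$ says that $D$ is nondecreasing. All instances in this paper are regular.

**Definition 2 (Query algorithms).** *A $Q$-query algorithm knows $n$, $K$, and the revenues. Whatever answers it receives, it requests the exact value of $r(S)$ for at most $Q$ sets and returns a feasible set $\widehat S$. It may be adaptive, randomized, and computationally unbounded. It uses feasible queries if every requested set is feasible.*

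Throughout, $A$ is an optimal feasible assortment. Let $w_j:=\mathbb P(j\mid A)$ for $j\in A$, let $w_j:=0$ otherwise, and put $w(T):=\sum_{j\in T}w_j$. Note that $r^\star\le w(A)\le1$.

We use three consequences of regularity. The first is immediate:

$$
r(T)\ge\sum_{j\in T}r_j\,\mathbb P(j\mid S)\qquad\text{for }T\subseteq S. \tag{1}
$$

Second, since $D(T)\ge D(T\cap A)\ge w(T)$,

$$
r(T)\ge w(T)\min_{j\in T}r_j\qquad\text{for }T\neq\varnothing. \tag{2}
$$

Third, for any set $B$, let $\omega_j:=\mathbb P(j\mid A\cup B)$. Regularity and $D(A\cup B)\ge D(A)$ give

$$
\omega_j\le w_j\ \ (j\in A),\qquad \sum_{j\in A}(w_j-\omega_j)\le\sum_{j\in B\setminus A}\omega_j. \tag{3}
$$

In words, any demand that the added products take from $A$ is still sold.

## 3 Our Method

Our first method, *blind sampling*, uses the product revenues and nothing else. We identify inclusion probabilities that are protected against cannibalization (Section 3.1), mix them so that every product is covered (Section 3.2), and state the procedure (Section 3.3). Proofs are in Appendix A.

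### 3.1 Admissible Sampling

**Definition 3 (Admissible vector).** *A vector $x\in[0,1]^n$ is admissible if $\sum_jx_j\le K$ and there is $\theta>0$ such that $r_jx_j\le\theta\le r_j$ whenever $x_j>0$.*

A unit of demand that stays with product $j$ earns $r_jx_j$ on average. If it moves to another sampled product, it earns at least $\theta$. Admissibility ensures that such a move does no harm.

Let $\mathrm{Sample}(x)$ include each product $j$ independently with probability $x_j$. If more than $K$ products are drawn, it keeps a uniformly random $K$ of them.

**Lemma 1 (Sampling guarantee).** *For every admissible $x$,*

$$
\mathbb E\big[r(\mathrm{Sample}(x))\big]\ \ge\ \sum_jx_jr_jw_j-\frac{r^\star}{2\sqrt K}.
$$

### 3.2 Sampling Plans

A *plan* is a finite measure $\nu$ on admissible vectors. Its *coverage* of product $j$ is $c_j:=\int x_j\,d\nu$. In view of Lemma 1, we want high coverage with small total mass.

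Put $m:=n/K$ and $z_j:=1/r_j$. For $z>0$, define

$$
Z(z):=\frac1K\sum_{j:\,z_j\le z}z_j,\qquad U(z):=\max\{z,Z(z)\},\qquad x^z_j:=\frac{z_j\,\mathbf 1\{z_j\le z\}}{U(z)}.
$$

The vector $x^z$ is admissible with $\theta=1/z$. It samples the products above a revenue threshold with probabilities inversely proportional to their revenues. The next lemma bounds the total cost of the thresholds at which the capacity binds.

**Lemma 2 (Cost of capacity).** *For any positive numbers $z_1,\dots,z_n$,*

$$
\int_0^\infty\frac{(Z(z)-z)^+}{z^2}\,dz\ \le\ m-1-\ln m.
$$

We use one plan for each performance measure.

- *Ratio plan, for revenues in $[1/\rho,1]$.* If $\rho\le m$, put mass $m$ on $(1/m,\dots,1/m)$. Otherwise, let $\bar z$ be the largest number in $[1,\rho]$ with $\sum_j\min\{z_j,\bar z\}\le K\rho$. Give $x^z$ density $U(z)/z^2$ for $z\in[1,\bar z)$, and put mass $\rho/\bar z$ on the vector $x^\circ_j:=\min\{z_j,\bar z\}/\rho$.

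- *Gap plan, for revenues in $(0,1]$.* If $m\ge2$, put mass one on $x_j=\mathbf 1\{r_j\ge1/m\}/m$. Otherwise, give $x^z$ density $U(z)/z^2$ for $z\in[1,1/\Delta(K/n)]$, and add mass on the zero vector to make the total one.

**Proposition 1 (Coverage).** *Both plans are well defined. The ratio plan has mass at most $\Gamma(K/n,\rho)$, and $c_j=1$ for all $j$. The gap plan satisfies $r_j(1-c_j)\le\Delta(K/n)$ for all $j$.*

### 3.3 Algorithm

> **ALGORITHM 1: Blind Sampling**
>
> 1. Build the ratio plan or the gap plan, and normalize it to a probability measure.
> 2. Draw $x$ from this measure.
> 3. Return $\mathrm{Sample}(x)$.

The rolling windows of [14] give a deterministic alternative. Sort the products so that $r_1\ge\dots\ge r_n$, and let $W_i:=\{\max\{1,i-K+1\},\dots,i\}$. Choosing the best $W_i$ amounts to one call of their rounding operator $\mathrm{Round}_K$ at the revenue vector.

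**Proposition 2 (Revenue-ordered windows).** *If revenues lie in $[1/\rho,1]$, then*

$$
r^\star\le\big(\lceil n/K\rceil+\ln\rho\big)\max_i r(W_i).
$$

## 4 Handling Oversized Queries

We now allow queries of any size. Let $\partial_j(S):=r(S)-r(S\setminus\{j\})$ be the loss from removing $j$. Suppose the products of $A$ earn substantial revenue inside a large random set. If their removal losses are large, we can find a good assortment by sorting these losses. Otherwise, other products recapture their revenue, so revenue per product rises as the set shrinks. The second effect accumulates over all scales between $n$ and $K$.

> **ALGORITHM 2: Chain Pruning**
>
> 1. Order the products uniformly at random, and let $S_s$ consist of the first $s$.
> 2. For $s=K,\dots,n$, let $T_s$ consist of the $K$ products $j\in S_s$ with the largest $\partial_j(S_s)$.
> 3. Return the set $T_s$ of highest revenue.

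**Proposition 3 (Chain pruning).** *Algorithm 2 uses at most $n(n+2)$ queries. If revenues lie in $[1/\rho,1]$, then for all integers $K\le s_0\le s_1\le n$,*

$$
\mathbb E[r(\widehat S)]\ \ge\ \frac Kn\cdot\frac{\ln(s_1/s_0)}{1+K/s_0+\rho s_1/n}\;r^\star .
$$

The proof is in Appendix A.5.

## 5 Performance Guarantees and Lower Bounds

### 5.1 Feasible Queries

**Theorem 1 (No queries).** *For every $1\le K\le n$ and every regular choice model, Algorithm 1 satisfies the following.*

*(a) With revenues in $[1/\rho,1]$ and the ratio plan,*
$$\mathbb E[r(\widehat S)]\ge\Big(\frac1{\Gamma(K/n,\rho)}-\frac1{2\sqrt K}\Big)r^\star.$$

*(b) With revenues in $(0,1]$ and the gap plan,*
$$r^\star-\mathbb E[r(\widehat S)]\le\Delta(K/n)+\frac1{2\sqrt K}.$$

**Theorem 2 (Matching lower bound).** *Fix $\kappa\in(0,1]$, $\rho\ge1$, and $\epsilon>0$, and let $K=\lfloor\kappa n\rfloor$. There is $c>0$ such that, for all large $n$ and every algorithm using at most $e^{cn}$ feasible queries:*

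*(a) some regular instance with revenues in $[1/\rho,1]$ has $r^\star>0$ and*
$$\mathbb E[r(\widehat S)]\le\Big(\frac1{\Gamma(\kappa,\rho)}+\epsilon\Big)r^\star;$$

*(b) some regular instance with revenues in $(0,1]$ has*
$$r^\star-\mathbb E[r(\widehat S)]\ge\Delta(\kappa)-\epsilon.$$

The proofs are in Appendices A.3 and B.2. The two theorems have three consequences for NAO.

- Each particle makes $O(n)$ feasible queries per iteration. To guarantee any fixed gap below $\Delta(\kappa)$, the number of particles times the number of iterations must be $e^{\Omega(n)}$. This holds for every choice of hyperparameters, and for every other extension built from feasible revenue evaluations.

- Without a capacity constraint, all queries are feasible. Every revenue-oracle method then needs exponentially many queries to guarantee a fixed gap below $\Delta(1)=1/e$.

- By Proposition 2, one rounding pass at the revenue vector has an approximation factor within an additive $1+\ln\min\{\rho,n/K\}$ of $\Gamma(K/n,\rho)$. It attains $\Gamma$ when $K=n$, or when $\rho=1$ and $K$ divides $n$.

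**Remark.** Yang et al. carry their convergence bound over to the capacitated case by asserting that the rolling-window extension is Lipschitz continuous. This assertion fails in general. For $n=2$, $K=1$, and $0<t<1$, the extension tends to $-t\,r(\{2\})$ as $x\to(t,t)$ with $x_1>x_2$, and to $-t\,r(\{1\})$ from the other side. Our results use only which sets their algorithm evaluates.

### 5.2 Unrestricted Queries

**Theorem 3 (Value of oversized queries).** *Fix $\kappa\in(0,1/e)$, $\rho\ge1$, and $\epsilon>0$. Let $K=\lfloor\kappa n\rfloor$ and $\Lambda=\ln(1/\kappa)$. There is $c>0$ such that the following hold for all large $n$.*

*(a) On every regular instance with revenues in $[1/\rho,1]$, Algorithm 2 satisfies*
$$\mathbb E[r(\widehat S)]\ge\Big(\kappa\,\frac{\Lambda-2\ln\Lambda}{1+(1+\rho)/\Lambda}-\epsilon\Big)r^\star.$$

*(b) For every algorithm using at most $e^{cn}$ queries of any size, some regular instance with unit revenues has $r^\star=1$ and*
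$$\mathbb E[r(\widehat S)]\le\kappa(\Lambda+1)+\epsilon.$$

The proofs are in Appendices A.5 and B.3. Apart from $\epsilon$, both bounds are $(1+o(1))\,\kappa\ln(1/\kappa)$ as $\kappa\to0$. With feasible queries, the optimal fraction is exactly $\kappa$ once $\kappa\le1/\rho$.

Part (b) also separates revenue queries from choice-probability queries, which [14] treats as equivalent. On its instances, the single vector $\mathbb P(\cdot\mid[n])$ reveals an optimal assortment.

### 5.3 The Worst Capacity

**Theorem 4 (Polynomial budgets).** *Fix $\rho\ge1$ and $C\ge3$. Consider the largest fraction of $r^\star$ that an $n^C$-query algorithm can guarantee in expectation, over all $K\in[n]$ and all regular instances with revenues in $[1/\rho,1]$. This fraction is*

$$
\Theta\Big(\sqrt{\frac{\ln n}{n}}\Big)\ \text{ with feasible queries},\qquad
\Theta\Big(\frac{\ln n}{\sqrt{n\ln\ln n}}\Big)\ \text{ with unrestricted queries}.
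$$

*The implied constants depend only on $\rho$ and $C$.*

The proof is in Appendix C.

## 6 Numerical Illustration

The mixed-logit benchmarks in [14] have revenues in $[0.2,1]$, so $\rho=5$. Table 1 evaluates our formulas at the capacity rates used there.

| $\kappa$ | 0.1 | 0.3 | 0.5 | 1 |
|---|---|---|---|---|
| Optimal fraction $1/\Gamma(\kappa,5)$ | 0.100 | 0.267 | 0.343 | 0.383 |
| Fraction guaranteed by Proposition 2 | 0.086 | 0.178 | 0.277 | 0.383 |
| Optimal additive gap $\Delta(\kappa)$ | 0.900 | 0.700 | 0.500 | 0.368 |

Table 1: Limiting worst-case guarantees over regular models with subexponentially many feasible queries, for integer $\kappa n$.

The average gaps reported for NAO on those benchmarks are below one percent. A guarantee that explains such performance as $n$ grows must use more of the choice model than regularity.

## 7 Conclusion

For regular choice models at a fixed capacity rate, we found the exact worst-case limits of subexponential search over feasible assortments. Sampling rules that make no queries attain them, while oversized queries give a logarithmic improvement at small capacity rates. For unrestricted queries, we have identified the leading term as $\kappa\to0$, but the exact threshold at a fixed $\kappa<1$ remains open. Our results also do not determine the thresholds for random utility models.

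## References

[1] M. Ahmadnejadsaein, A. Bennouna, and O. El Housni. The value of experiments in assortment optimization. arXiv:2610.40557, 2026.

[2] A. Aouad, V. Farias, R. Levi, and D. Segev. The approximability of assortment optimization under ranking preferences. *Operations Research*, 66(6):1661–1669, 2018.

[3] G. Berbeglia and G. Joret. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 82(4):681–720, 2020.

[4] D. Bergemann and K. Schlag. Pricing without priors. *Journal of the European Economic Association*, 6(2–3):560–569, 2008.

[5] S. Dobzinski, N. Nisan, and M. Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. *Mathematics of Operations Research*, 35(1):1–13, 2010.

[6] V. Farias, S. Jagabathula, and D. Shah. Assortment optimization under a nonparametric choice model. arXiv:1108.3596, 2011.

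[7] U. Feige and M. Tennenholtz. Optimization with uniform size queries. Manuscript, 2015.

[8] Y. Filmus, R. Schwartz, and A. Smal. Separating coverage and submodular: Maximization subject to a cardinality constraint. arXiv:2411.05553, 2024.

[9] G. Gallego and G. Berbeglia. Bounds, heuristics, and prophet inequalities for assortment optimization. arXiv:2109.14861, 2022.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[11] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *ACM Conference on Electronic Commerce*, 2008.

[12] G. Nemhauser, L. Wolsey, and M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 14:265–294, 1978.

[13] R. Udwani. Submodular order functions and assortment optimization. In *International Conference on Machine Learning*, 2023.

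[14] Z. Yang, J. Liang, Z. Wang, Y. An, R. Gao, and S. Li. Neural assortment optimization. Preprint.

## A Proofs for the Algorithms

### A.1 Sampling Guarantee (Proof of Lemma 1)

Let $S$ be the independent sample before trimming. Put $B=S\setminus A$ and $\omega_j=\mathbb P(j\mid A\cup B)$. Every product in $B$ has revenue at least $\theta$. Since $S\subseteq A\cup B$, (1) and (3) give

$$
r(S)\ \ge\ \sum_{j\in S\cap A}r_j\omega_j+\theta\sum_{j\in B}\omega_j
\ \ge\ \sum_{j\in A}\Big(\mathbf 1\{j\in S\}\,r_j\omega_j+\theta(w_j-\omega_j)\Big).
$$

The numbers $\omega_j$ depend only on $B$, which is independent of $S\cap A$. Using $\theta\ge r_jx_j$ and $w_j\ge\omega_j$, we obtain $\mathbb E[r(S)\mid B]\ge\sum_jx_jr_jw_j$.

Now suppose $|S|>K$. By (1), a uniformly random $K$-subset of $S$ has expected revenue at least $Kr(S)/|S|$. In particular, $r(S)\le|S|r^\star/K$. Trimming therefore loses at most $(|S|-K)r^\star/K$ in expectation. Finally, $|S|$ has mean and variance at most $K$, so

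$$
\mathbb E(|S|-K)^+\le\tfrac12\,\mathbb E\big||S|-\mathbb E|S|\big|\le\tfrac12\sqrt K. \qquad\square
$$

### A.2 Cost of Capacity (Proof of Lemma 2)

Sort the numbers so that $z_1\le\dots\le z_n$. For $s\in(0,m]$, put $\zeta(s)=z_{\lceil Ks\rceil}$ and $Y(s)=\int_0^s\zeta$. The set $\{s:\zeta(s)\le z\}$ is an initial interval, over which $Y$ increases from $0$ to $Z(z)$. Hence

$$
(Z(z)-z)^+=\int_0^m\zeta(s)\,\mathbf 1\{\zeta(s)\le z<Y(s)\}\,ds.
$$

Divide by $z^2$ and integrate over $z$. Since $Y(s)\le s\zeta(s)$, the result is

$$
\int_0^m\Big(1-\frac{\zeta(s)}{Y(s)}\Big)^+ds\ \le\ \int_1^m\Big(1-\frac1s\Big)ds=m-1-\ln m. \qquad\square
$$

### A.3 Proofs of Proposition 1 and Theorem 1

**Ratio plan.** If $\rho\le m$, the constant vector is admissible with $\theta=1/\rho$. Its coverage is one and its mass is $m=\Gamma(K/n,\rho)$.

Suppose $\rho>m$. The inequality defining $\bar z$ holds at $1$, so $\bar z$ exists. Write $\tilde z_j=\min\{z_j,\bar z\}$. The vector $x^\circ$ is admissible with $\theta=1/\rho$, and

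$$
c_j=\int_{\tilde z_j}^{\bar z}\frac{\tilde z_j}{z^2}\,dz+\frac{\tilde z_j}{\bar z}=1.
$$

Let $\tilde Z$ be the function $Z$ formed from the numbers $\tilde z_j$. It agrees with $Z$ below $\bar z$, so the mass of the plan is

$$
\ln\bar z+\int_1^{\bar z}\frac{(\tilde Z(z)-z)^+}{z^2}\,dz+\frac\rho{\bar z}.
$$

If $\bar z<\rho$, maximality and continuity give $\tilde Z(z)=\rho$ for $z\ge\bar z$. Therefore

$$
\int_{\bar z}^{\rho}\frac{(\tilde Z(z)-z)^+}{z^2}\,dz=\frac\rho{\bar z}-1-\ln\frac\rho{\bar z},
$$

and this identity also holds when $\bar z=\rho$. By Lemma 2, the mass equals

$$
1+\ln\rho+\int_1^\rho\frac{(\tilde Z(z)-z)^+}{z^2}\,dz\ \le\ m+\ln\frac\rho m=\Gamma(K/n,\rho).
$$

**Gap plan.** Write $\Delta=\Delta(K/n)$. If $m\ge2$, the stated vector is admissible with $\theta=1/m$, and $r_j(1-c_j)\le\max\{1/m,\,1-1/m\}=\Delta$.

If $m<2$, then $\ln(1/\Delta)=2-m+\ln m$. By Lemma 2, the density has total mass at most $\ln(1/\Delta)+m-1-\ln m=1$, so the plan is well defined. Its coverage is $c_j=(1-\Delta z_j)^+$, which gives $r_j(1-c_j)=\min\{r_j,\Delta\}$. This proves Proposition 1.

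**Theorem 1.** Average Lemma 1 over the normalized plan. Under the ratio plan, every coordinate has mean at least $1/\Gamma$, and $\sum_jr_jw_j=r^\star$. This gives (a). Under the gap plan,

$$
r^\star-\mathbb E[r(\widehat S)]\le\sum_jw_jr_j(1-c_j)+\frac{r^\star}{2\sqrt K}\le\Delta+\frac1{2\sqrt K}. \qquad\square
$$

### A.4 Revenue-Ordered Windows (Proof of Proposition 2)

Let $R=\max_ir(W_i)$, so that $w(W_i)\le R/r_i$ by (2). Set $r_i=0$ for $i>n$, and define $\delta_i=r_i-r_{i+1}$ and $y_i=\sum_{t\ge0}\delta_{i+tK}$. The windows $W_i,W_{i-K},\dots$ partition $[i]$. Hence

$$
r^\star=\sum_{i=1}^n\delta_i\,w([i])=\sum_{i=1}^ny_i\,w(W_i)\le R\Big(\sum_{i=1}^n\frac{\delta_i}{r_i}+\sum_{i=1}^{n-K}\frac{y_{i+K}}{r_i}\Big).
$$

The first sum in parentheses is at most $1+\ln\rho$, because $\delta_i/r_i\le\ln(r_i/r_{i+1})$ for $i<n$.

The indices of the second sum are covered by the groups $(t-1)K<i\le tK$, for $t=1,\dots,\lceil n/K\rceil-1$. In group $t$, the numerators add up to $r_{tK+1}$, and each denominator is at least $r_{tK+1}$. Each group thus contributes at most one. $\square$

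### A.5 Chain Pruning (Proofs of Proposition 3 and Theorem 3(a))

Stage $s$ uses at most $s+2$ queries. Write $\xi(j,S)=r_j\mathbb P(j\mid S)$, $G(s)=\mathbb E[r(S_s)]$, and $R=\mathbb E[r(\widehat S)]$. Since $T_K=S_K$, we have $G(K)\le R$.

**Removal losses.** By (1), $\partial_j(S)\le\xi(j,S)$. Using (1) again, together with $|A|\le K$ and the choice of $T_s$,

$$
r(T_s)\ge\sum_{j\in T_s}\xi(j,S_s)\ge\sum_{j\in T_s}\partial_j(S_s)^+\ge\sum_{j\in S_s\cap A}\partial_j(S_s). \tag{4}
$$

**Revenue of the optimal products.** For any $S$, apply (3) with $B=S$. Since $r_j\le1$,

$$
r^\star\le\sum_{j\in A}r_j\omega_j+\sum_{j\in S\setminus A}\omega_j\le\sum_{j\in A\setminus S}\xi(j,S\cup\{j\})+D(S).
$$

Moreover, $D(S)\le\rho\,r(S)$. The last product added to $S_{s+1}$ is uniform within $S_{s+1}$ given that set, and uniform outside $S_s$ given $S_s$. Thus, for $K\le s<n$,

$$
V_s:=\mathbb E\sum_{j\in S_{s+1}\cap A}\xi(j,S_{s+1})
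=\frac{s+1}{n-s}\,\mathbb E\sum_{j\in A\setminus S_s}\xi(j,S_s\cup\{j\})
\ge\frac{s+1}n\big(r^\star-\rho G(s)\big). \tag{5}
$$

**Accumulation over scales.** By symmetry,

$$
(s+1)\big(G(s+1)-G(s)\big)=\mathbb E\sum_{j\in S_{s+1}}\partial_j(S_{s+1}).
$$

Since $\partial_j\le\xi$, the right side is at most $G(s+1)$. Hence $G(s)/s$ is nonincreasing, and $G(s)/s\le R/K$ for $s\ge K$.

Bounding the terms in $A$ by (4) instead, the right side is at most $G(s+1)-V_s+R$. Rearranging and applying (5),

$$
\frac{G(s)}s-\frac{G(s+1)}{s+1}\ \ge\ \frac{V_s-R}{s(s+1)}\ \ge\ \frac{r^\star}{ns}-\frac{\rho R}{nK}-\frac R{s(s+1)}.
$$

Summing over $s_0\le s<s_1$ yields

$$
\frac RK\ \ge\ \frac{r^\star}n\ln\frac{s_1}{s_0}-\frac{\rho Rs_1}{nK}-\frac R{s_0},
$$

which is Proposition 3.

For Theorem 3(a), take $s_0=\lceil\Lambda K\rceil$ and $s_1=\lfloor n/\Lambda\rfloor$. These choices are valid for large $n$, because $\Lambda>1$ and $\kappa\Lambda^2\le4/e^2<1$. Letting $n\to\infty$ gives the stated bound. $\square$

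## B Proofs of the Lower Bounds

### B.1 Two Standard Tools

Let $H$ be a uniformly random $k$-subset of a finite set, let $S$ be fixed, and put $a=|S\cap H|$. Hoeffding's bounds for sampling without replacement [10] give, for $t,\lambda\ge0$,

$$
\Pr(a\ge\mathbb Ea+t)\le e^{-2t^2/k},\qquad
\Pr(a\ge t)\le\exp\big((e^\lambda-1)\mathbb Ea-\lambda t\big). \tag{6}
$$

**Lemma 3 (Indistinguishability).** *Consider a random instance with fixed $n$, $K$, and revenues. Suppose a deterministic function $r^\circ\ge0$ satisfies $\Pr(r(S)\ne r^\circ(S))\le\beta$ for every set $S$ that is feasible or may be queried. Then every $Q$-query algorithm has an instance in the support on which*

$$
\mathbb E[r(\widehat S)]\le\max_{|S|\le K}r^\circ(S)+(Q+1)\beta.
$$

*Proof.* Fix the algorithm's random bits and answer its queries with $r^\circ$. This determines at most $Q$ queried sets and one output. With probability at least $1-(Q+1)\beta$, the functions $r$ and $r^\circ$ agree on all these sets, so the true run is the same. Otherwise the revenue is at most one. Average over the random bits, and choose an instance whose expected revenue is no larger than the average. $\square$

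### B.2 Feasible Queries (Proof of Theorem 2)

The instance has one large block of expensive products and several small blocks of cheaper ones. Each block contains a hidden set. Typical cheap products divert demand from more expensive blocks, whereas the hidden sets, offered alone, divert almost none.

**Parameters.** Let $R=\min\{\kappa,1/\rho\}$. If $\kappa\rho\le1$, set $L=0$ and $\gamma=1$. Otherwise, let $L$ be a large integer and $\gamma=(\kappa\rho)^{1/L}$. Define

$$
p_l=\kappa\gamma^{-l}\ \ (0\le l\le L),\qquad q_0=\frac R\kappa,\qquad q_l=\frac R{p_l}-\frac R{p_{l-1}}\ \ (1\le l\le L).
$$

Then $\sum_{i\le l}q_i=R/p_l$, and the $q_l$ sum to one.

Fix $\delta\in(0,1)$, and let $k=\lfloor\eta n\rfloor$. For $1\le l\le L$, block $l$ has $\lceil2k/\delta\rceil$ products of revenue $p_l\in[1/\rho,1]$. Block $0$ holds the remaining $n_0$ products, each of revenue one. Choose $\eta\in(0,1/2)$ so small that, for large $n$, we have $(L+1)k\le K$ and $n_0\ge n/(1+\delta)$.

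In each block, choose a uniformly random hidden set of size $k$. Their union $H$ is feasible.

**Models within a block.** For an offer set and a given block, let $a$ and $b$ count the offered hidden and non-hidden products, and let $s=a+b$. We use three models.

1. *Home model of block $0$.* Let $h=k\min\{1,\kappa+2\delta\}$. Each hidden product is chosen with probability $1/k$, and each other product with probability $\min\{1,(h-a)^+/b\}/k$. The purchase probability is $\min\{s,\max\{h,a\}\}/k$.

2. *Home model of block $l\ge1$.* Each product is chosen with probability $1/\max\{k,s\}$. The purchase probability is $\min\{1,s/k\}$.

3. *Diversion model of block $l\ge1$.* Let $\lambda$ be the largest number in $[0,1/k]$ with $b\lambda+\min\{a\lambda,\delta\}\le1$. Each hidden product is chosen with probability $\min\{\lambda,\delta/a\}$, and each other product with probability $\lambda$. The purchase probability is $\min\{1,\ b/k+\min\{a/k,\delta\}\}$.

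In each model, the individual probabilities are nonincreasing in $a$ and $b$. The purchase probability is nondecreasing and at most one. Hence all three models are regular.

**The full model.** A customer has class $i\in\{0,\dots,L\}$ with probability $q_i$. She visits blocks $L,L-1,\dots,i+1$ in order, using their diversion models, and stops at her first purchase. If she has bought nothing, she uses the home model of block $i$ and then leaves. The choices at different blocks are independent.

For each class, every choice probability, including that of no purchase, is a product of nonnegative factors that are nonincreasing in the offer set. The full model is therefore regular.

**Revenue of the hidden set.** When $H$ is offered, every diversion model sells with probability $\delta$, and every home model sells with probability one. Since $p_lq_l=R(1-1/\gamma)$ for $l\ge1$,

$$
r^\star\ge r(H)\ge(1-\delta)^L\,R\Big(\frac1\kappa+L\Big(1-\frac1\gamma\Big)\Big). \tag{7}
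$$

If $\kappa\rho>1$, then $L(1-1/\gamma)\to\ln(\kappa\rho)$ as $L\to\infty$. In either case, choosing $L$ first and then $\delta$ makes the right side of (7) arbitrarily close to $R\,\Gamma(\kappa,\rho)$.

**Revenue of a fixed feasible set.** Fix $S$ with $|S|\le K$, and index its counts by block. Call $S$ *typical* if

$$
a_0\le h\qquad\text{and}\qquad a_l\le\delta\max\{k,s_l\}\ \text{ for all }l\ge1.
$$

We have $a_0\le k$ and $\mathbb Ea_0\le kK/n_0\le(\kappa+\delta)k$. For $l\ge1$, we have $\mathbb Ea_l\le\delta s_l/2$. Violating any of the conditions thus requires a count to exceed its mean by at least $\delta k/2$. By (6), $S$ is typical except with probability

$$
\beta\le(L+1)e^{-\delta^2k/2}=e^{-\Omega(n)}.
$$

Suppose $S$ is typical. The home model of block $0$ then sells with probability $\min\{s_0,h\}/k$.

In block $l\ge1$, the value $\lambda=1/\max\{k,s_l\}$ satisfies $a_l\lambda\le\delta$ and gives total demand $s_l\lambda\le1$. It is the largest allowed value: either $\lambda=1/k$, or the total is one and $b_l>0$. Thus both models of block $l$ sell with the same probability $d_l=\min\{1,s_l/k\}$.

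Put $\pi_l=d_l\prod_{l'>l}(1-d_{l'})$ for $l\ge1$, and $\pi_0=\prod_{l\ge1}(1-d_l)$. These numbers sum to one. For $l\ge1$, each class $i\le l$ buys in block $l$ with probability $\pi_l$, and the other classes never visit it. Consequently $r(S)=r^\circ(S)$, where

$$
r^\circ(S):=\sum_{l=1}^L\pi_l\,p_l\sum_{i\le l}q_i+\pi_0q_0\frac{\min\{s_0,h\}}k
\ \le\ R(1-\pi_0)+\pi_0R\,\frac{\kappa+2\delta}\kappa\ \le\ R+2\delta.
$$

The function $r^\circ$ does not depend on the hidden sets.

**Conclusion.** By Lemma 3, for some $c>0$, every algorithm with at most $e^{cn}$ feasible queries earns at most $R+2\delta+o(1)$ on one of these instances. Comparing with (7) proves (a).

The same instances give an additive gap arbitrarily close to $R(\Gamma-1)$. For $\kappa\le1/2$, take $\rho=1$, so that $R(\Gamma-1)=1-\kappa$. For $\kappa>1/2$, take $\rho=e^{2-1/\kappa}/\kappa$, so that $\Gamma=2$ and $R=\Delta(\kappa)$. This proves (b). $\square$

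### B.3 Unrestricted Queries (Proof of Theorem 3(b))

We must now conceal the hidden set in offer sets of every size. The next lemma turns any nondecreasing bound on the overlap with the hidden set into a regular model.

**Lemma 4 (Regular concealment).** *Let $h:[n]\to[0,\infty)$ be nondecreasing, and put*

$$
\sigma_t:=\sum_{i=t}^{n-1}\frac{h(i+1)-h(i)}i.
$$

*There is a nondecreasing function $g$ with $g(0)=0$ and $g(K)\le h(K)/K+\sigma_K$ that has the following property. For every $K$-set $H$, some regular model with unit revenues has $r(H)=1$ and $r(S)=g(|S|)$ for all nonempty $S$ with $|S\cap H|\le h(|S|)$.*

*Proof.* Let

$$
\mathcal L=\{(0,1),(K,0)\}\cup\{(h(t),\sigma_t):t\in[n],\ \sigma_t\le1\},\qquad
g(s)=\frac1K\min_{(\alpha,\sigma)\in\mathcal L}(\alpha+\sigma s).
$$

Then $g$ is nondecreasing and $g(0)=0$. Write $a=|S\cap H|$, $b=|S\setminus H|$, and $s=a+b$. Give each offered hidden product probability $1/K$, and each other offered product probability

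$$
\frac1K\min_{(\alpha,\sigma)\in\mathcal L}\Big\{\sigma+\frac{(\alpha-(1-\sigma)a)^+}b\Big\}.
$$

Since $0\le\sigma\le1$, these probabilities are nonnegative and nonincreasing in $a$ and $b$. Their sum is

$$
D(S)=\frac1K\min_{(\alpha,\sigma)\in\mathcal L}\max\{a+\sigma b,\ \alpha+\sigma s\}. \tag{8}
$$

The pair $(0,1)$ makes this formula valid also for $b=0$. The right side is nondecreasing in $a$ and $b$, and the pair $(K,0)$ bounds it by one. The model is therefore regular, with $r=D$ and $r(H)=1$.

For $s\ge1$, increasing $t$ by one changes $h(t)+\sigma_ts$ by $(h(t+1)-h(t))(1-s/t)$. This expression is thus minimized over $t\in[n]$ at $t=s$. If $\sigma_s>1$, its minimum exceeds $s$. It follows that

$$
Kg(s)=\min\{s,\ K,\ h(s)+\sigma_ss\},
$$

which proves the bound on $g(K)$. It also follows that the minimum defining $g(s)$ is attained in $\mathcal L$ by $(0,1)$, $(K,0)$, or $(h(s),\sigma_s)$.

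If $a\le h(s)$, each of these pairs satisfies $\alpha\ge(1-\sigma)a$, so its term in (8) equals $\alpha+\sigma s$. Hence $D(S)\le g(s)$. The reverse inequality is immediate from (8). $\square$

To prove Theorem 3(b), choose $H$ uniformly at random and take $h(s)=Ks/n+\delta n$. By (6), any fixed nonempty set violates $|S\cap H|\le h(|S|)$ with probability at most $e^{-2\delta^2n}$. Also,

$$
g(K)\le\frac Kn+\frac{\delta n}K+\frac Kn\Big(\frac1K+\ln\frac nK\Big)\longrightarrow\kappa(1+\Lambda)+\frac\delta\kappa.
$$

Apply Lemma 3 with $r^\circ(S)=g(|S|)$, $\delta=\kappa\epsilon/2$, and $c=\delta^2$. $\square$

When $[n]$ is offered in this model, the hidden products receive all the demand. The choice probabilities then identify $H$, as claimed in Section 5.2.

## C The Worst Capacity (Proof of Theorem 4)

Write $u=\ln n$ and assume that $n$ is large.

### C.1 Hard Instances

Let $B=3(C+2)$. We apply Lemma 4 with a uniformly random $H$. In each case below, the probability $\beta$ in Lemma 3 is at most $n^{-C-1}$. Every algorithm then has an instance with $r^\star=1$ and

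$$
\mathbb E[r(\widehat S)]\le h(K)/K+\sigma_K+2/n. \tag{9}
$$

**Feasible queries.** Take $K=\lceil\sqrt{nu}\rceil$ and the constant function $h=Bu+2K^2/n$. A feasible set has expected overlap at most $K^2/n$, so (6) with $\lambda=1$ gives $\beta\le e^{-Bu}$. Here $\sigma_K=0$, and the bound (9) is $O(\sqrt{u/n})$.

**Unrestricted queries.** Take $K=\lceil\sqrt{n/\ln u}\rceil$ and $\bar s=\lfloor n\sqrt u/K\rfloor$, so that $K\le\bar s<n$. Define

$$
h(s)=\begin{cases}Bu/\ln u,&s\le\bar s,\\ Bu+2Ks/n,&s>\bar s.\end{cases}
$$

For $s\le\bar s$, the expected overlap is at most $\sqrt u$. Then (6) with $e^\lambda=u^{1/3}$ bounds the failure probability by $\exp(u^{5/6}-Bu/3)\le n^{-C-1}$. For $s>\bar s$, taking $\lambda=1$ gives $e^{-Bu}$. Finally,

$$
\sigma_K\le\frac{Bu+2\sqrt u+2}{\bar s}+\frac{2K}n(1+u)=O\Big(\frac{Ku}n\Big).
$$

Both this quantity and $h(K)/K$ are $O(u/\sqrt{n\ln u})$, so (9) gives the claimed bound.

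### C.2 Matching Algorithms

We use three procedures that make only feasible queries.

(i) The best singleton earns at least $r^\star/K$, by (1).

(ii) A uniformly random $K$-set earns at least $Kr^\star/(n\rho)$ in expectation, by (2).

(iii) Let $\mu=K^2/n$. Suppose an integer $d$ satisfies $1\le d\le K\le n/2$ and $d\ln(d/\mu)+2\mu\le u/2$. Form $n$ independent sets, each from $K$ uniform draws with replacement. The best of them earns at least $d\,r^\star/(4K\rho)$ in expectation.

To prove (iii), enlarge $A$ to a $K$-set $A'$, keeping the weights $w_j$ unchanged. A sample has exactly $d$ draws in $A'$ with probability

$$
\binom Kd\Big(\frac Kn\Big)^d\Big(1-\frac Kn\Big)^{K-d}\ge\Big(\frac\mu d\Big)^de^{-2\mu}\ge n^{-1/2}.
$$

Some sample therefore has this property with probability at least $1/2$. The first such sample contains each element of $A'$ with probability $1-(1-1/K)^d\ge d/(2K)$. Now apply (2).

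**Feasible queries.** If $K<\sqrt{n/u}$, use (i). If $K>\sqrt{nu}/10$, use (ii). Otherwise, put $y=K/\sqrt{nu}\le1/10$ and $d=\lfloor yu\rfloor\ge1$. Then $\mu=y^2u$, and

$$
d\ln(d/\mu)+2\mu\le\big(y\ln(1/y)+2y^2\big)u\le u/2.
$$

Procedure (iii) applies, and $d/K\ge\frac12\sqrt{u/n}$. Every case gives a fraction $\Omega(\sqrt{u/n})$.

**Unrestricted queries.** If $K\le\sqrt n/u$, use (i). If $K>n/e$, use (ii).

If $\sqrt n/u<K<\sqrt{n/\ln u}$, then $u^{-2}\le\mu\le1$. Use (iii) with $d=\lfloor u/(8\ln u)\rfloor$, for which $d\ln(d/\mu)+2\mu\le3u/8+2\le u/2$. Here $d/K=\Omega(u/\sqrt{n\ln u})$.

In the remaining range, $\sqrt{n/\ln u}\le K\le n/e$. Proposition 3 with $s_0=K$ and $s_1=n$ gives the fraction

$$
\frac{(K/n)\ln(n/K)}{2+\rho}\ \ge\ \frac{u}{2(2+\rho)\sqrt{n\ln u}},
$$

because $t\ln(1/t)$ is increasing on $(0,1/e]$. Every case gives a fraction $\Omega(u/\sqrt{n\ln u})$ with at most $n^3$ queries. $\square$
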